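\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assmp}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\ad}{\mathscr{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\barc}{\bar c}
\newcommand{\unc}{\underline c}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal ratcheting controls acting through the noise:\\ An explicit feedback law and two counterexamples}
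\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we construct optimal strategies for finite-horizon stochastic control problems in which a bounded scalar control must be non-decreasing in time. Suppose the cost is given by a Lipschitz backward stochastic differential equation whose driver depends continuously on the control. We show that an explicit monotone limit turns the value function into an optimal control. It is the largest optimal control if the dependence on the control is Lipschitz. No convexity, Markov property or differentiability of the value function is needed. For Lipschitz diffusions of any dimension in which the control shifts the driving Brownian motion by a bounded drift, this yields an optimal feedback law whose closed-loop equation is well posed in law. Ruin times and drawdown constraints can also be handled. Two examples with smooth coefficients mark the limits of the result. In the first, the state equation is $\mathrm{d}X=u\dd t+\mathrm{d}W$, and no optimal control is adapted to $W$, from any nontrivial initial position. In the second, the control does not act through the noise, and no optimal control from the origin is adapted even to the joint filtration of the noise and the state.
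\end{abstract}

\section{Introduction}

A company that has raised its dividend rate finds it hard to lower it again, and the same is true of a household and its standard of living. Control models express this by the ratcheting constraint, which requires the control to be non-decreasing in time. Dybvig \cite{Dyb} imposed it on consumption. The papers \cite{ABY,AAM20,AAM22,AAM23} brought it, together with the weaker drawdown constraint, into the optimal dividend problem. For models with a one-dimensional surplus, \cite{GX24,GFX,GX26} derived optimal feedback strategies from strong solutions of the Hamilton--Jacobi--Bellman (HJB) equation and from the geometry of its free boundary. Monotone controls that enter nonlinear dynamics go back to \cite{BJ,Bar}.

Guo and Xu \cite{GuoXu} formulated the problem for a general nonlinear diffusion in $\R^N$. They characterized its value function $V(t,x,c)$ as the viscosity solution of
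\begin{equation}\label{HJB}
\min\{V_t+\mathcal L^cV+f,\;V_c\}=0,
\end{equation}
where $c$ is the current level of the control, $\mathcal L^c$ is the generator of the state and $f$ is the running cost. This leaves open the question that matters to the decision maker: is there an optimal strategy, and what is it?

The known routes to a strategy need much more than a viscosity solution, as is stressed in \cite{GX24,GX26}. The arguments of those papers use the order of the real line and the form of the dividend model. The representation theorem of Bank and El Karoui \cite{BEK} gives the optimal control as a running maximum when the state is uncontrolled and the cost is convex in the control; see also \cite{Rie}. Backward stochastic differential equations (BSDEs) represent the value of path-dependent problems with additive singular controls \cite{EMP,BCH}. Compactness arguments as in \cite{HS} need no convexity. However, they produce an optimizer on an unspecified probability space, with no formula and no guarantee that it depends only on what the controller observes.

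In this paper, we show that the value function alone determines an optimal strategy whenever the control acts through the noise. Fix a tolerance $\ep>0$ and a time grid. At each grid time $s$, move from the current level $c$ to the largest minimizer of
\[
c'\longmapsto V(s,X_s,c')-\ep c',\qquad c'\ge c .
\]
Along any fixed path of $X$, the resulting levels increase when the grid is refined and decrease when $\ep$ is reduced. They therefore have an iterated limit $\Gamma(X)$ for every path. For a bounded scalar control and a finite horizon, we prove the following.
\begin{enumerate}
\item If the cost is defined by a Lipschitz BSDE whose driver is continuous in the control, this construction gives an optimal control. It gives the largest one if the driver is Lipschitz in the control (Theorem \ref{main}). The filtration is arbitrary, and the data need not be Markovian or convex. Ruin and drawdown constraints are covered for bounded data (Corollary \ref{drawdown}).
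\item In the model of \cite{GuoXu}, suppose the volatility is uncontrolled and the control adds a bounded drift to the Brownian motion. Then the closed-loop equation of $\Gamma$ has a weak solution, unique in law, and it is optimal (Theorem \ref{markov}). The dimension is arbitrary.
\item The weak formulation cannot be avoided. For $\mathrm{d}X=u\dd t+\mathrm{d}W$ and a suitable smooth cost, \eqref{HJB} has a smooth solution and a H\"older continuous free boundary. Yet the infimum over the $W$-adapted controls used in \cite{GuoXu} is not attained from any nontrivial initial position (Theorem \ref{nostrong}).
\item The hypothesis that the control acts through the noise cannot be dropped. There is a smooth two-dimensional problem in which optimal controls from the origin exist, but none is adapted to the filtration of $(W,X)$ (Theorem \ref{nofeedback}).
\end{enumerate}

The technical obstacle to existence is that a minimizing sequence need not converge in probability, while weak limits in $L^2$ are of no use without convexity. The monotonicity of our scheme supplies the convergence. The work lies in showing that the scheme is minimizing. The loss incurred by waiting between grid times must be of smaller order than the mesh on average, although the value function is not known to be differentiable. The tolerance $\ep$ makes this possible. After each step the value function grows at rate at least $\ep$ above the current level, so a nearly optimal control can hardly move before the next step.

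Several ingredients have precedents. Sample-and-hold strategies built from a nonsmooth value function are an idea of Krasovskii and Subbotin \cite{KS}. The monotonicity of minimizers is an elementary case of \cite{Top}. For $\ep=0$, our step is the ``equivalent maximum rate'' of \cite{GFX}. The counterexamples adapt the infinite regress of Tsirelson \cite{Tsi}; equations without strong solutions that arise from a different control problem appear in \cite{CR}.

Our construction does not cover controlled volatility or drift control of a pure jump surplus, and it gives no regularity of the free boundary. We do not know whether optimal feedback laws always exist when the volatility is controlled but uniformly elliptic.

Section \ref{PF} sets up the diffusion model and the more general recursive model. Section \ref{BP} collects the properties of their value functions. Section \ref{OS} constructs the optimal strategy. Section \ref{NE} contains the two counterexamples.

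\section{Problem Formulation}\label{PF}

We fix $T>0$ and $U=[\unc,\barc]$. A \emph{basis} is a filtered probability space $(\Omega,\F,\{\F_s\},\bp)$ satisfying the usual conditions, together with an $m$-dimensional $\{\F_s\}$-Brownian motion. We write $\E_s$ for the conditional expectation given $\F_s$. For $t<T$ and an $\F_t$-measurable $U$-valued variable $\gamma$, let $\ad_t(\gamma)$ be the set of adapted, right-continuous, non-decreasing processes $u:[t,T)\to[\gamma,\barc]$. We call them \emph{ratchets}. The letter $K$ denotes a constant that depends only on the data and may change from line to line.

\subsection{The Diffusion Model}

On a basis with Brownian motion $W$, the state and the cost of $u\in\ad_t(c)$ are
\begin{gather}
\mathrm{d}X_s=b(s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd W_s,\qquad X_t=x\in\R^N,\label{state}\\
J(t,x,u)=\E\Big[\int_t^Tf(s,X_s,u_s)\dd s+H(X_T)\Big].\notag
\end{gather}
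A basis together with such a $u$ is a \emph{weak control} from $(t,x,c)$. It is \emph{strong} if $u$ is adapted to the augmented filtration of $W$. As in \cite{GuoXu}, $V(t,x,c)$ is the infimum of $J$ over strong controls. A weak control is \emph{optimal} if its cost equals $V(t,x,c)$. By Lemma \ref{diffvalue} below, no weak control does better.

\begin{assmp}\label{A1}
The functions $b,\sigma,f$ are Borel, $H$ is Lipschitz, and there is $\kappa\in(0,1]$ such that, for $\phi=b,\sigma,f$,
\[
|\phi(s,0,c)|\le K,\qquad |\phi(s,x,c)-\phi(s,x',c')|\le K\big(|x-x'|+(1+|x|+|x'|)|c-c'|^\kappa\big).
\]
\end{assmp}

We say that the control \emph{acts through the noise} if the following holds.

\begin{assmp}\label{A2}
The matrix $\sigma$ does not depend on $c$, and
\[
b(s,x,c)=b(s,x,\barc)+\sigma(s,x)\beta(s,x,c)
\]
for a bounded Borel function $\beta$ that is continuous in $c$.
\end{assmp}

For instance, under Assumption \ref{A1} it holds if $\sigma$ is uncontrolled, $\sigma\sigma^\top$ is uniformly elliptic and $b(s,x,c)-b(s,x,\barc)$ is bounded. It also allows degenerate $\sigma$.

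\subsection{The Recursive Model}

Fix any basis, with Brownian motion $B$. The cost of a ratchet $u$ is now the c\`adl\`ag process $Y=Y^u$ that solves
\begin{equation}\label{BSDE}
Y_s=\xi+\int_s^Tg(r,u_r,Y_r,Z_r)\dd r-(\N_T-\N_s),\qquad Z_r\dd r=\mathrm{d}\langle\N,B\rangle_r,
\end{equation}
where $\N$ is a square-integrable martingale.

\begin{assmp}\label{A3}
The $\F_T$-measurable variable $\xi$ and the progressively measurable driver $g(s,\omega,c,y,z)$ satisfy the following conditions.
\begin{enumerate}
\item The driver is uniformly Lipschitz in $(y,z)$.
\item There is an $\F_T$-measurable $\Lambda\in L^4$ such that $|\xi|+|g(s,c,0,0)|\le\Lambda$ for all $s$ and $c$.
\item There are measurable processes $\rho(r)$, $r>0$, with $0\le\rho_s(r)\le K$ and $\rho_s(r)\downarrow0$ as $r\downarrow0$, such that
\[
|g(s,c,y,z)-g(s,c',y,z)|\le\rho_s(r)(\Lambda+|y|+|z|)\quad\text{whenever }|c-c'|\le r.
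\]
\end{enumerate}
\end{assmp}

We say that $g$ is \emph{Lipschitz in the control} if one can take $\rho_s(r)\le Kr$. The value is
\[
\V_s[\gamma]=\operatorname*{ess\,inf}_{u\in\ad_s(\gamma)}Y^u_s\quad(s<T),\qquad \V_T[\gamma]=\xi,
\]
and $u\in\ad_t(c)$ is \emph{optimal} if $Y^u_t=\V_t[c]$ a.s. Put
\[
\Lambda_s=(\E_s\Lambda^2)^{1/2},\qquad \Lambda^*=\sup_s\Lambda_s,\qquad \varrho(r)=\Big(\E\int_0^T\rho_s(r)^4\dd s\Big)^{1/4}.
\]
Then $\Lambda^*\in L^4$ by Doob's inequality, and $\varrho(r)\to0$ as $r\downarrow0$.

We use three standard facts about Lipschitz BSDEs; see \cite[Sections 2 and 5.1]{EPQ}. Let $\tau\le\tau'\le T$ be stopping times. First, the equation on $[\tau,\tau']$ has a unique square-integrable solution for each square-integrable terminal value. Second, if $(Y,Z)$ solves it with driver $g(\cdot,u,\cdot,\cdot)$ and $|Y_{\tau'}|\le K\Lambda_{\tau'}$, then
\begin{equation}\label{apriori}
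|Y_\tau|^2+\E_\tau\int_\tau^{\tau'}(|Y_s|^2+|Z_s|^2)\dd s\le K\Lambda_\tau^2 .
\end{equation}
Third, if $(Y,Z)$ and $(Y',Z')$ are solutions for two Lipschitz drivers $h$ and $h'$, then
\begin{equation}\label{linear}
Y'_\tau-Y_\tau=\E_\tau\Big[D_{\tau'}(Y'_{\tau'}-Y_{\tau'})+\int_\tau^{\tau'}D_s\,(h'-h)(s,Y_s,Z_s)\dd s\Big].
\end{equation}
Here $\mathrm{d}D=D(p\dd s+q\cdot\mathrm{d}B)$ and $D_\tau=1$, where $p$ and $q$ are the bounded difference quotients of $h'$ in $y$ and $z$. We call such a process a \emph{weight}. A weight is strictly positive, and $\E_\tau\sup_sD_s^4\le K$. If $\tau'-\tau\le\Delta$, then $\E|D_{\tau'}-1|^2\le K\Delta$.

\section{Basic Properties of the Value Function}\label{BP}

We begin with the diffusion model. The first two results do not use Assumption \ref{A2}. By a \emph{finite rule} we mean a rule that changes the level at finitely many fixed times, the new level being a Borel function of the current state and the old level.

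\begin{lemma}\label{diffvalue}
Suppose Assumption \ref{A1} holds and fix $s<T$. Then $V(s,\cdot,\cdot)$ is continuous. On any basis, and for any square-integrable $\F_s$-measurable initial state $X_s$, the conditional cost $J_s(u)=\E_s[\int_s^Tf(r,X_r,u_r)\dd r+H(X_T)]$ satisfies
\[
J_s(u)\ge V(s,X_s,c)\quad\text{for all }u\in\ad_s(c).
\]
Moreover, there are finite rules, not depending on the basis, whose controls $u^n\in\ad_s(c)$ satisfy $J_s(u^n)\le V(s,X_s,c)+K(1+|X_s|)n^{-\kappa/2}$.
\end{lemma}

\begin{proof}
Let $s_j=s+j(T-s)/n$. Put $V^n_n(x,c)=H(x)$ and
\[
V^n_j(x,c)=\min_{c'\in[c,\barc]}\E\Big[\int_{s_j}^{s_{j+1}}f(r,X'_r,c')\dd r+V^n_{j+1}(X'_{s_{j+1}},c')\Big],
\]
where $X'$ starts from $(s_j,x)$ and has the constant control $c'$. By induction these functions are continuous and of linear growth, and the largest minimizer is a Borel function of $(x,c)$. Brownian increments are independent of the past. Hence backward induction shows that $J_s(u)\ge V^n_0(X_s,c)$ for every $u\in\ad_s(c)$ that is constant on the intervals $[s_j,s_{j+1})$. Equality holds for the finite rule that selects the largest minimizers.

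For a general $u\in\ad_s(c)$, put $\hat u_r=u_{s_j}$ on $[s_j,s_{j+1})$. Monotonicity gives $\int_s^T|u-\hat u|\dd r\le K/n$, so $\int_s^T|u-\hat u|^{2\kappa}\dd r\le Kn^{-\kappa}$. By the Burkholder--Davis--Gundy and Gronwall inequalities,
\[
J_s(u)\ge J_s(\hat u)-K(1+|X_s|)n^{-\kappa/2}\ge V^n_0(X_s,c)-K(1+|X_s|)n^{-\kappa/2}.
\]
From a deterministic state, a finite rule produces a strong control. Therefore
\[
0\le V_0^n(x,c)-V(s,x,c)\le K(1+|x|)n^{-\kappa/2},
\]
and all the assertions follow.
\end{proof}

The next result is the usual compactness argument; compare \cite{HS}. We need it only for Theorem \ref{nofeedback}.

\begin{prop}\label{weak}
Under Assumption \ref{A1}, there is an optimal weak control from every initial position.
\end{prop}

\begin{proof}
Take a minimizing sequence. The non-decreasing functions from $[t,T)$ to $[c,\barc]$ form a compact subset of $L^1$. The states have uniformly bounded moments of all orders and are tight by Kolmogorov's criterion. Let $(W,X,u)$ be a subsequential limit in law.

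For $\phi=b,\sigma,\sigma\sigma^\top,f$, the integral $\int_t^s\phi(r,X_r,u_r)\dd r$ is a continuous function of $(X,u)$ of at most quadratic growth. So the costs converge, and the martingale identities pass to the limit in the filtration of $(W,X,\int_t^\cdot u\dd r)$. Thus $W$ is a Brownian motion, and $X-x-\int b\dd r$ is a martingale with quadratic variation $\int\sigma\sigma^\top\mathrm{d}r$ and covariation $\int\sigma\dd r$ with $W$. It must equal $\int\sigma\dd W$. The right-continuous version of $u$ is adapted to the usual augmentation of this filtration.
\end{proof}

We now turn to the recursive model.

\begin{lemma}\label{field}
Suppose Assumption \ref{A3} holds. Let $s\le T$, and let $\gamma$ be $\F_s$-measurable and $U$-valued.
\begin{enumerate}[(a)]
\item There is an $\F_s$-measurable random continuous non-decreasing function $\V_s(\cdot)$ on $U$ such that $\V_s(\gamma)=\V_s[\gamma]$ a.s. for every such $\gamma$. It satisfies $|\V_s|\le K\Lambda_s$ and
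\begin{equation}\label{modulus}
\E\sup_{|c-c'|\le r}|\V_s(c)-\V_s(c')|\le K\varrho(r).
\end{equation}
\item If $s<T$ and $\eta>0$, there is $u\in\ad_s(\gamma)$ with $Y^u_s\le\V_s(\gamma)+\eta$.
\item Let $s<s'\le T$, and let $y$ solve the BSDE on $[s,s']$ with constant control $\gamma$ and terminal value $\V_{s'}(\gamma)$. Then $y_s\ge\V_s(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Ratchets can be pasted along a countable $\F_s$-measurable partition, and by uniqueness their costs are pasted in the same way. An essential infimum is the infimum of a sequence. This proves (b) with $\V_s[\gamma]$ in place of $\V_s(\gamma)$. It also shows that $\V_s[\gamma]=\V_s[c]$ on $\{\gamma=c\}$.

Let $\gamma\le\gamma'\le\gamma+r$. If $u\in\ad_s(\gamma)$, then $u\vee\gamma'\in\ad_s(\gamma')$ and $|u\vee\gamma'-u|\le r$. We apply \eqref{linear}, H\"older's inequality with exponents $(4,4,2)$, and \eqref{apriori} to obtain
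\[
0\le\V_s[\gamma']-\V_s[\gamma]\le K\Lambda_s\Big(\E_s\int_0^T\rho_\theta(r)^4\dd\theta\Big)^{1/4}.
\]
The right-hand side decreases to zero a.s. as $r\downarrow0$, and its expectation is at most $K\varrho(r)$. Hence $c\mapsto\V_s[c]$ extends continuously from a countable dense subset of $U$. Approximating $\gamma$ by simple variables proves (a), the bound on $|\V_s|$ being a consequence of \eqref{apriori}.

For (c), hold the level $\gamma$ until $s'$ and, if $s'<T$, continue with the control from (b). By \eqref{linear}, the cost at time $s$ is at most $y_s+K\eta$.
\end{proof}

\section{The Optimal Strategy}\label{OS}

\subsection{Construction and Main Results}

The construction is deterministic. For $v\in C(U)$, $c\in U$ and $\ep>0$, let
\[
\M_\ep[v](c)=\text{the largest minimizer of }c'\mapsto v(c')-\ep c'\text{ on }[c,\barc].
\]
This is an upper semicontinuous, hence Borel, function of $(v,c)$. The level $\hat c=\M_\ep[v](c)$ satisfies
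\begin{align}
v(\hat c)-v(c)&\le\ep(\hat c-c),\label{cheap}\\
v(c')-v(\hat c)&\ge\ep(c'-\hat c)\quad\text{for all }c'\in[\hat c,\barc].\label{steep}
\end{align}

Fix $t<T$, $c\in U$ and a family $v=(v_s)_{t\le s<T}$ in $C(U)$. The $n$-th grid has mesh $\Delta=(T-t)2^{-n}$ and points $t_k=t+k\Delta$. Set
\begin{equation}\label{scheme}
c_{-1}=c,\qquad c_k=\M_\ep[v_{t_k}](c_{k-1}),\qquad \Gamma^{\ep,n}_s[v]=c_k\ \text{ for }s\in[t_k,t_{k+1}),\quad 0\le k<2^n.
\end{equation}
Finally, for $t\le s<T$, define
\begin{equation}\label{Gamma}
\Gamma^\ep_s[v]=\inf_{s<r<T}\,\sup_n\,\Gamma^{\ep,n}_r[v],\qquad \Gamma_s[v]=\inf_{\ep>0}\Gamma^\ep_s[v].
\end{equation}
The infimum over $r$ only selects the right-continuous version. The functions $\Gamma^\ep[v]$ and $\Gamma[v]$ are right-continuous and non-decreasing, with values in $[c,\barc]$.

\begin{lemma}\label{monotone}
\begin{enumerate}[(a)]
\item The level $\Gamma^{\ep,n}_s[v]$ is non-decreasing in $n$ and in $\ep$. Hence $\Gamma^{\ep,n}_s\to\Gamma^\ep_s$ as $n\to\infty$ for all but countably many $s$, and $\Gamma^\ep_s\downarrow\Gamma_s$ as $\ep\downarrow0$.
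\item Suppose $\partial_cv_s(c)$ is jointly continuous, vanishes for $c<M_s$ and is positive for $c>M_s$, where $M:[t,T)\to U$ is continuous. Then $\Gamma_s[v]=c\vee\max_{t\le r\le s}M_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a function $v\in C(U)$. Let $c\le c'$ and $\hat c=\M_\ep[v](c)$. Either $\hat c\le c'$, or $\hat c$ is also a minimizer on $[c',\barc]$. In both cases $\hat c\le\M_\ep[v](c')$. Next let $\ep'>\ep$ and $c\le c''<\hat c$. Then $v(\hat c)-v(c'')\le\ep(\hat c-c'')<\ep'(\hat c-c'')$, so $c''$ is not a minimizer for $\ep'$. Thus $\M_\ep[v](c)$ is non-decreasing in both $c$ and $\ep$. Refining the grid inserts additional steps into \eqref{scheme}, and no step lowers the level. The claim follows by induction along the grid.

(b) Each step at time $r$ ends at or above $M_r$, which gives one inequality. For $s'<T$ and $\eta>0$, the derivative is bounded below by a positive constant on $\{(r,c'):r\le s',\,c'\ge M_r+\eta\}$. So for small $\ep$ we have $\M_\ep[v_r](c')\le c'\vee(M_r+\eta)$ for all $r\le s'$. Letting $\eta\downarrow0$ and $s'\downarrow s$ gives the other inequality.
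\end{proof}

By (b), $\Gamma$ extends the familiar running maximum strategy to value functions that have no threshold structure. If $v$ is random and adapted, then $\Gamma^{\ep,n}[v]$, $\Gamma^\ep[v]$ and $\Gamma[v]$ belong to $\ad_t(c)$. We can now state the main results.

\begin{thm}[Recursive model]\label{main}
Suppose Assumption \ref{A3} holds, and let $t<T$ and $c\in U$.
\begin{enumerate}[(i)]
\item The ratchet $u^*=\Gamma[\V]$ is optimal: $Y^{u^*}_t=\V_t(c)$ a.s.
\item If $g$ is Lipschitz in the control, then every optimal $w\in\ad_t(c)$ satisfies $w\le u^*$ on $[t,T)$ a.s.
\end{enumerate}
\end{thm}

In the diffusion model, for a continuous path $X$, we write $\Gamma(X)$ for $\Gamma[v]$ with $v_s=V(s,X_s,\cdot)$.

\begin{thm}[Diffusion model]\label{markov}
Suppose Assumptions \ref{A1} and \ref{A2} hold. For every $(t,x,c)$ with $t<T$, the closed-loop equation
\begin{equation}\label{closed}
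\mathrm{d}X_s=b(s,X_s,\Gamma_s(X))\dd s+\sigma(s,X_s)\dd W_s,\qquad X_t=x,
\end{equation}
has a weak solution, which is unique in law, and $u=\Gamma(X)$ is an optimal weak control. If in addition $\kappa=1$ and $\beta$ is uniformly Lipschitz in $c$, then every optimal weak control $w$ from $(t,x,c)$, with state $X^w$, satisfies $w\le\Gamma(X^w)$ a.s.
\end{thm}

The two parts of Theorem \ref{main} are proved in Sections \ref{sec:opt} and \ref{sec:max}. Theorem \ref{markov} is deduced from them in Section \ref{sec:markov}.

\subsection{Optimality}\label{sec:opt}

Assumption \ref{A3} is in force. The constants $K$ do not depend on $n$, $\ep$, $c$ or the control. Write $\V^k=\V_{t_k}$.

Consider any $u\in\ad_t(c)$ that takes a value $c_k$ on each interval $[t_k,t_{k+1})$, and put $c_{-1}=c$. Let $(y^k,z^k)$ solve the BSDE on $[t_k,t_{k+1}]$ with control $c_k$ and terminal value $\V^{k+1}(c_k)$. Define the \emph{adjustment loss} and the \emph{waiting loss} by
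\[
a_k=\V^k(c_k)-\V^k(c_{k-1}),\qquad l_k=y^k_{t_k}-\V^k(c_k).
\]
Both are nonnegative by Lemma \ref{field}. Let $A=\sum_k(a_k+l_k)$. Put $(y,z)=(y^k,z^k)$ on $[t_k,t_{k+1})$, and $R=\Lambda+|y|+|z|$.

\begin{lemma}\label{energy}
We have $\E A^2+\E\int_t^TR_s^2\dd s\le K$, and there is a weight $D$ such that
\begin{equation}\label{regret}
Y^u_t-\V_t(c)=\E_t\sum_kD_{t_k}(a_k+l_k).
\end{equation}
Moreover,
\begin{equation}\label{theta}
\theta_n:=\Delta\sum_k\E\|\V^{k+1}-\V^k\|_\infty\longrightarrow0\quad\text{as }n\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
Join the martingale increments of the $y^k$ into one square-integrable martingale $\N$ with $\N_t=0$. Write $g_s=g(s,u_s,y_s,z_s)$ and $S=(\E\N_T^2)^{1/2}$. Then
\begin{equation}\label{increment}
\V^{k+1}(c_k)-\V^k(c_{k-1})=a_k+l_k-\int_{t_k}^{t_{k+1}}g_s\dd s+\N_{t_{k+1}}-\N_{t_k}.
\end{equation}
By \eqref{apriori}, $|y|\le K\Lambda^*$. Also $\E\int|z|^2\dd s\le S^2$, so $\E\int g_s^2\dd s\le K(1+S^2)$. Summing \eqref{increment} gives $\E A^2\le K(1+S^2)$.

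Now apply It\^o's formula to $(y^k)^2$ on each interval and sum over $k$. Since $y^k_{t_k}-\V^k(c_{k-1})=a_k+l_k$, we get
\begin{align*}
S^2&=\E\xi^2-\E\V_t(c)^2+2\E\int_t^Ty_sg_s\dd s+\sum_k\E\big[\V^k(c_{k-1})^2-(y^k_{t_k})^2\big]\\
&\le K(1+S)+K\E[\Lambda^*A]\le K(1+S).
\end{align*}
Hence $S\le K$, which proves the first assertion.

Let $e_k=Y^u_{t_k}-\V^k(c_{k-1})$, so that $e_{2^n}=0$. By \eqref{linear}, $e_k=a_k+l_k+\E_{t_k}[D^k_{t_{k+1}}e_{k+1}]$ for a weight $D^k$ on $[t_k,t_{k+1}]$. Multiplying these weights gives \eqref{regret}.

Finally, take $u\equiv c$. Then \eqref{increment} and the bounds above give $\sum_k\E|\V^{k+1}(c)-\V^k(c)|^2\le K$. By the Cauchy--Schwarz inequality, $\Delta\sum_k\E|\V^{k+1}(c)-\V^k(c)|\le K\sqrt\Delta$. This holds for every $c\in U$. We use it at the points of an $r$-net of $U$ and use \eqref{modulus} in between. This yields $\theta_n\le K(1+1/r)\sqrt\Delta+K\varrho(r)$, and \eqref{theta} follows.
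\end{proof}

The following estimate is the main step.

\begin{lemma}\label{waiting}
Fix $\ep>0$ and let $u=\Gamma^{\ep,n}[\V]$. Then $\E\sum_kl_k\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
For each $k$, choose $w^k\in\ad_{t_k}(c_k)$ with $Y^{w^k}_{t_k}\le\V^k(c_k)+\Delta^2$. Put
\[
\delta_k=w^k_{t_{k+1}-}-c_k,\qquad G_k=Y^{w^k}_{t_{k+1}}-\V^{k+1}(c_k).
\]
By the definition of the value, $Y^{w^k}_{t_{k+1}}\ge\V^{k+1}(c_k+\delta_k)$. The monotonicity of $\V^{k+1}$ and the inequality \eqref{steep} for $\V^k$ therefore give
\begin{equation}\label{Gk}
G_k\ge0,\qquad G_k\ge\ep\delta_k-2\|\V^{k+1}-\V^k\|_\infty .
\end{equation}

We compare $Y^{w^k}$ with $y^k$ on $[t_k,t_{k+1}]$ by \eqref{linear}, and call the weight $D^k$. The left-hand side of \eqref{linear} is at most $\Delta^2-l_k$. So, for every $r>0$,
\[
l_k+\E_{t_k}[D^k_{t_{k+1}}G_k]\le\Delta^2+\E_{t_k}\int_{t_k}^{t_{k+1}}D^k_s\big(\rho_s(r)+K\one_{\{\delta_k>r\}}\big)R_s\dd s .
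\]
Sum over $k$, and apply H\"older's inequality on $[t,T]\times\Omega$ together with Lemma \ref{energy}. With $\pi_n(r)=\Delta\sum_k\bp(\delta_k>r)$, we obtain
\begin{equation}\label{key}
\E\sum_kl_k+\E\sum_kD^k_{t_{k+1}}G_k\le T\Delta+K\varrho(r)+K\pi_n(r)^{1/4}.
\end{equation}
Since $\pi_n(r)\le T$, the second term on the left is at most $K$.

We feed this bound back into \eqref{Gk}. If $\delta_k>r$, then at least one of the inequalities
\[
D^k_{t_{k+1}}<\tfrac12,\qquad D^k_{t_{k+1}}G_k>\tfrac14\ep r,\qquad \|\V^{k+1}-\V^k\|_\infty>\tfrac14\ep r
\]
holds. The first has probability at most $K\Delta$. By Markov's inequality and \eqref{theta},
\[
\pi_n(r)\le K\Delta+\frac{4(K\Delta+\theta_n)}{\ep r}\longrightarrow0 .
\]
Now \eqref{key} gives $\limsup_n\E\sum_kl_k\le K\varrho(r)$. Let $r\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $u=\Gamma^{\ep,n}[\V]$. By \eqref{cheap}, $\sum_ka_k\le\ep(\barc-c)$. The sum $\sum_kl_k$ is bounded in $L^2$ and tends to zero in $L^1$, so it tends to zero in $L^{3/2}$. Hence \eqref{regret} and H\"older's inequality give
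\[
\limsup_{n\to\infty}\E\big[Y_t^{\Gamma^{\ep,n}[\V]}-\V_t(c)\big]\le K\ep .
\]
If ratchets $w^j$ converge to a ratchet $w$ almost everywhere on $[t,T)\times\Omega$, then \eqref{linear} and dominated convergence yield
\[
\E|Y^{w^j}_t-Y^w_t|\le K\Big(\E\int_t^T|g(s,w^j_s,Y^w_s,Z^w_s)-g(s,w_s,Y^w_s,Z^w_s)|^2\dd s\Big)^{1/2}\longrightarrow0 .
\]
By Lemma \ref{monotone}(a), we may thus let $n\to\infty$ and then $\ep\downarrow0$. We get $\E[Y^{u^*}_t-\V_t(c)]\le0$. Since $Y^{u^*}_t\ge\V_t(c)$, equality holds a.s.
\end{proof}

\subsection{Maximality}\label{sec:max}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $w$ be optimal and fix $\ep>0$. We omit $[\V]$ from the notation and put
\[
\tau=\inf\{s\in[t,T):w_s>\Gamma^\ep_s\}\wedge T .
\]
It suffices to prove that $\tau=T$ a.s. On $\{\tau<T\}$, let $\gamma=\Gamma^\ep_\tau$. By monotonicity,
\begin{equation}\label{cross}
w_s\le\gamma\ \text{ for }s<\tau,\qquad w_s>\gamma\ \text{ for }s>\tau .
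\end{equation}
In particular $\gamma<\barc$ on this event.

If $w'\in\ad_t(c)$ agrees with $w$ before $\tau$, then $Y^w_\tau\le Y^{w'}_\tau$. Otherwise we could switch to $w'$ on $\{Y^{w'}_\tau<Y^w_\tau\}$, and \eqref{linear} on $[t,\tau]$ would contradict the optimality of $w$.

Let $\tau_j$ be the first point of the $j$-th grid strictly after $\tau$, with $\tau_j=T$ if $\tau=T$. On $\{\tau_j<T\}$, put $\gamma_j=\sup_n\Gamma^{\ep,n}_{\tau_j}$. Then $\gamma_j\downarrow\gamma$ on $\{\tau<T\}$. Letting $n\to\infty$ in \eqref{steep} gives
\begin{equation}\label{steeplimit}
\V_{\tau_j}(\gamma_j)\le\V_{\tau_j}(c')-\ep(c'-\gamma_j)\quad\text{for }c'\ge\gamma_j .
\end{equation}
Let $w^j$ equal $w$ before $\tau$ and $\gamma$ on $[\tau,\tau_j)$. From $\tau_j$ on, let it be a ratchet above $\gamma_j$ whose cost is at most $\V_{\tau_j}(\gamma_j)+2^{-j}$. It exists by Lemma \ref{field}(b), because $\tau_j$ takes finitely many values. By \eqref{cross}, $w^j\in\ad_t(c)$. Hence, by \eqref{BSDE} and \eqref{apriori},
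\[
Y^w_\tau\le Y^{w^j}_\tau\le\E_\tau Y^{w^j}_{\tau_j}+K2^{-j/2}\Lambda_\tau .
\]

Fix a rational $c'\in U$ and work on the event $\{\tau<T,\ \gamma<c'\}\in\F_\tau$. We have $\V_{\tau_j}(c')\le Y^{w\vee c'}_{\tau_j}$. So \eqref{steeplimit} and right-continuity give
\[
\limsup_jY^{w^j}_{\tau_j}\le Y^{w\vee c'}_\tau-\ep(c'-\gamma).
\]
All these variables are dominated by $K\Lambda^*$, and Fatou's lemma yields
\[
\ep(c'-\gamma)\le Y^{w\vee c'}_\tau-Y^w_\tau .
\]
For $s>\tau$ we have $0\le w_s\vee c'-w_s\le(c'-\gamma)\one_{\{w_s<c'\}}$. We apply \eqref{linear} and the Lipschitz property in the control, and divide by $c'-\gamma$:
\[
\ep^2\le K\,\E_\tau\int_\tau^T(\Lambda+|Y^w_s|+|Z^w_s|)^2\,\one_{\{w_s<c'\}}\dd s .
\]
This remains true for $\F_\tau$-measurable rational-valued $c'\in(\gamma,\barc]$. Let such levels decrease to $\gamma$. By \eqref{cross} and dominated convergence, the right-hand side tends to zero on $\{\tau<T\}$. So this event is null.
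\end{proof}

\subsection{The Diffusion Model}\label{sec:markov}

\begin{proof}[Proof of Theorem \ref{markov}]
On any basis with Brownian motion $B$, let $X$ be the strong solution of
\begin{equation}\label{reference}
\mathrm{d}X_s=b(s,X_s,\barc)\dd s+\sigma(s,X_s)\dd B_s\quad(s\ge t),\qquad X_s=x\quad(s\le t).
\end{equation}
Put $\xi=H(X_T)$ and $g(s,c,y,z)=f(s,X_s,c)+\beta(s,X_s,c)\cdot z$. Assumption \ref{A3} holds with $\Lambda=K(1+\sup_s|X_s|)$ and
\[
\rho_s(r)=\sup_{|c-c'|\le r}\big(|c-c'|^\kappa+|\beta(s,X_s,c)-\beta(s,X_s,c')|\big).
\]

Let $t\le s<T$, $c'\in U$ and $u\in\ad_s(c')$. Let $\bp^u$ have as its density the stochastic exponential of $\int_s^\cdot\beta(r,X_r,u_r)\cdot\mathrm{d}B_r$. By Girsanov's theorem, under $\bp^u$ the process $X$ solves \eqref{state} on $[s,T]$ with the Brownian motion $B-\int_s^\cdot\beta\dd r$, and $Y^u_s$ is its conditional cost. The first inequality of Lemma \ref{diffvalue} gives $Y^u_s\ge V(s,X_s,c')$. The finite rules of that lemma, evaluated along $X$, belong to $\ad_s(c')$ and approach this bound. Hence
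\[
\V_s(\cdot)=V(s,X_s,\cdot)\quad\text{a.s.}
\]
Only countably many times enter \eqref{Gamma}, so $\Gamma[\V]=\Gamma(X)$ a.s. By Theorem \ref{main}(i), under $\bp^{\Gamma(X)}$ we obtain a weak solution of \eqref{closed} with cost $V(t,x,c)$.

Conversely, take any weak control $w$ from $(t,x,c)$, with state $X$. Girsanov's theorem gives an equivalent measure under which $B=W+\int_t^\cdot\beta(r,X_r,w_r)\dd r$ is a Brownian motion. Then $X$ solves \eqref{reference}, so it is a fixed functional of $B$, and the original measure is $\bp^w$. If $w=\Gamma(X)$, the density of $\bp^w$ is also a fixed functional of $B$. This proves uniqueness in law.

If instead $w$ is any optimal weak control, then $Y^w_t\ge V(t,x,c)$, and both sides have the same expectation under $\bp^w$. So $w$ is optimal in the recursive model on this basis. The last assertion now follows from Theorem \ref{main}(ii).
\end{proof}

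\subsection{Ruin and Drawdown Constraints}

Let $U=[0,\barc]$, $c\in U$ and $\alpha\in[0,1]$. On a basis with Brownian motion $B$, let $\xi$ be bounded and $\F_T$-measurable. Let $F(s,\omega,a)$ and $\beta(s,\omega,a)$ be bounded, progressively measurable and continuous in $a\in U$. A progressively measurable rate $a$ is admissible if
\begin{equation}\label{dd}
\alpha\max\Big\{c,\sup_{r\le s}a_r\Big\}\le a_s\le\barc,\qquad 0\le s<T .
\end{equation}
Its cost is the expectation of $\int_0^TF(s,a_s)\dd s+\xi$ under the measure whose density is the stochastic exponential of $\int\beta(s,a_s)\cdot\mathrm{d}B_s$.

For example, let $X=x+B$ be a vector of surpluses, with its own filtration. Take $\beta=\mu_s-a\mathbf e$ and $F=-e^{-qs}\Psi(a)\one_{\{s<\tau\}}$. Here $\mu$ is any bounded path-dependent income rate, $\mathbf e$ is a fixed vector, $\Psi$ is any continuous utility and $\tau$ is a ruin time. This is a multidimensional finite-horizon form of the dividend problems in \cite{AAM23,GFX}, and admissible rates are feedback laws.

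\begin{cor}\label{drawdown}
Let $\V$ be the value of the recursive model with driver
\[
g(s,c',z)=\min_{a\in[\alpha c',c']}\{F(s,a)+\beta(s,a)\cdot z\},
\]
and let $u^*=\Gamma[\V]\in\ad_0(c)$. Let $a^*_s$ be the largest minimizer in this formula for $(c',z)=(u^*_s,Z^{u^*}_s)$. Then $a^*$ has minimal cost among all rates satisfying \eqref{dd}.
\end{cor}

\begin{proof}
Writing $a=\lambda c'$ with $\lambda\in[\alpha,1]$, we see that Assumption \ref{A3} holds, with $\Lambda$ constant and $\rho_s$ the sum of the moduli of continuity of $F(s,\cdot)$ and $\beta(s,\cdot)$.

Let $a$ be admissible, and let $u\in\ad_0(c)$ be the right-continuous version of the maximum in \eqref{dd}. Then $a_s\in[\alpha u_s,u_s]$ for all but countably many $s$. The conditional cost of $a$ solves the BSDE with driver $F(s,a_s)+\beta(s,a_s)\cdot z\ge g(s,u_s,z)$. By \eqref{linear}, at time $0$ it is at least $Y^u_0\ge\V_0(c)$.

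The rate $a^*$ satisfies $\alpha u^*\le a^*\le u^*$, so it is admissible. Its conditional cost is $Y^{u^*}$, and $Y^{u^*}_0=\V_0(c)$ by Theorem \ref{main}.
\end{proof}

\section{Nonexistence of Optimal Controls}\label{NE}

We return to the diffusion model, with $T=1$, $U=[0,1]$ and $H=0$. We write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives.

\begin{thm}\label{nostrong}
Let $N=m=1$ and $\mathrm{d}X_s=u_s\dd s+\mathrm{d}W_s$. There are $f\in C_b^\infty$ and $M:[0,1]\times\R\to[0,1]$ with the following properties.
\begin{enumerate}[(i)]
\item The value function belongs to $C_b^\infty$ and solves \eqref{HJB} classically. For every $\alpha\in(0,1)$, the function $M$ is $\alpha$-H\"older in $x$ and $\alpha/2$-H\"older in time.
\item A weak control from $(t,x,c)$ is optimal if and only if, almost surely,
\begin{equation}\label{runmax}
u_s=c\vee\max_{t\le r\le s}M(r,X_r),\qquad t\le s<1 .
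\end{equation}
\item There is no strong optimal control from any $(t,x,c)$ with $t<1$ and $c<1$.
\end{enumerate}
\end{thm}

Theorem \ref{markov} applies to this example, so an optimal feedback law exists. The range of exponents in $x$ cannot be improved: if $M$ were Lipschitz in $x$, Picard iteration would give a strong solution of \eqref{runmax}. By contrast, every bounded Borel feedback of the form $u_s=M(s,X_s)$ has a strong solution \cite{Ver}.

\begin{thm}\label{nofeedback}
There are $b,\sigma,f\in C_b^\infty$, with $N=2$, $m=1$ and $\sigma$ depending only on time, such that optimal weak controls from $(0,0,0)$ exist, but none is adapted to the usual augmentation of the filtration of $(W,X)$.
\end{thm}

\subsection{Two Lemmas}

The first lemma shows that the region in which the control has to be raised can be prescribed freely. For a ratchet $u$ on $[t,1)$, let $\tau_\ell=\inf\{s:u_s\ge\ell\}\wedge1$.

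\begin{lemma}\label{realize}
Let $b,\sigma\in C_b^\infty$. Let $O$ be a relatively open subset of $[0,1]\times\R^N\times[0,1]$ that contains no point with $c=1$. There is $f\in C_b^\infty$ for which $V\in C_b^\infty$ solves \eqref{HJB} classically, and a weak control from $(t,x,c)$ is optimal if and only if, almost surely,
\begin{enumerate}[(a)]
\item $(s,X_s,u_s)\notin O$ for all $s\in[t,1)$, and
\item $(\tau_\ell,X_{\tau_\ell},\ell)\in\overline O$ for all $\ell>c$ with $\tau_\ell<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By summing bump functions with rapidly decreasing coefficients, choose nonnegative $h,w\in C_b^\infty$ with $\{h>0\}=O$ and $\{w=0\}=\overline O$. Set
\[
\varphi(s,x,c)=(1-s)\int_0^cw(s,x,\ell)\dd\ell,\qquad f=h-\varphi_s-b\cdot\varphi_x-\tfrac12\operatorname{tr}(\sigma\sigma^\top\varphi_{xx}).
\]
Since $hw=0$, the function $\varphi$ solves \eqref{HJB}. Apply It\^o's formula to $\varphi(s,X_s,u_s)$, and write the contribution of $u$, including its jumps, as an integral over levels. For every weak control,
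\begin{equation}\label{identity}
J(t,x,u)=\varphi(t,x,c)+\E\int_t^1h(s,X_s,u_s)\dd s+\E\int_c^1(1-\tau_\ell)\,w(\tau_\ell,X_{\tau_\ell},\ell)\dd\ell .
\end{equation}

Consider the finite rule that, at each time $s$ of a grid of mesh $\Delta$, moves to the lowest level $c'$ at or above the current one with $(s,X_s,c')\notin O$. For this rule the last term of \eqref{identity} vanishes. The function $h$ is Lipschitz and vanishes along the trajectory at the grid times, so the middle term is at most $K\sqrt\Delta$. Hence $V=\varphi$, and a control is optimal exactly when both integrals vanish a.s. This means that (a) holds for almost every $s$ and (b) for almost every $\ell$. They then hold everywhere, because $u$ is right-continuous and $\ell\mapsto\tau_\ell$ is left-continuous.
\end{proof}

\begin{lemma}\label{lusin}
Let $\Theta$ be a random element of a Polish space with metric $d$, and let $\zeta$ be an integer-valued random variable. Let $(\Theta^p,\zeta^p)$ be defined on the same space, with laws converging in total variation to the law of $(\Theta,\zeta)$, and let $r_p\to0$. If $\zeta$ is a.s. a Borel function of $\Theta$, then
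\[
\bp\big(\zeta^p\ne\zeta,\ d(\Theta^p,\Theta)\le r_p\big)\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Write $\zeta=F(\Theta)$ with $F$ integer-valued. By Lusin's theorem, $F$ is continuous on a compact set $C$ with $\bp(\Theta\notin C)\le\eta$. So $F$ takes equal values at any two sufficiently close points of $C$. The pair $(\Theta^p,\zeta^p)$ lies on the graph of $F|_C$ with probability at least $1-\eta-o(1)$. The upper limit of the probability in question is therefore at most $2\eta$.
\end{proof}

We also use two facts about Gaussian measures. First, if $h(0)=0$ and $\dot h\in L^2$, the law of $W+h$ is equivalent to that of $W$, and their total variation distance is at most $\|\dot h\|_{L^2}$. Second, if $G$ is Gaussian with standard deviation $v$, then
\begin{equation}\label{gauss}
\bp\big(G\in[a,a+\mu]+\lambda\mathbb Z\big)\le\mu/\lambda+\mu/v .
\end{equation}
Indeed, a unimodal density $\phi$ satisfies $\sum_j\phi(y+j\lambda)\le1/\lambda+\max\phi$.

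\subsection{No Strong Optimal Control}

We arrange infinitely many decisions, each reading one binary digit of the state, in such a way that reversing one decision reverses all later ones.

\begin{proof}[Proof of Theorem \ref{nostrong}]
\emph{Step 1: the free boundary.} For $n\ge3$, put
\[
d_n=2^{-n^2},\qquad \lambda_n=2^{-n-1}d_{n+1},\qquad \delta_n=n^{-8}\lambda_n^2 .
\]
For $j\ge1$ and $n\ge j+3$, let $s_j=1-2^{-j}$ and $I_{j,n}=[s_j+2^{-n},s_j+2^{-n+1}]$. These intervals have disjoint interiors.

Let $L$ be the absolutely continuous non-decreasing function with $L(0)=0$ defined as follows. On $I_{j,n}$ it is constant, except during the last $\delta_n$ units of time, when it rises linearly by $d_n$. Outside these intervals it has one constant slope, chosen so that $L(1)=1$. This is possible because $\sum_{j,n}d_n<1$.

Let $\chi(y)=(1-|2y-1|)^+$. Let $\psi_n$ be the continuous $2$-periodic function that equals $0$ on $[n^{-2},1-n^{-2}]$, equals $1$ on $[1+n^{-2},2-n^{-2}]$, and is linear in between. Define
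\[
M(s,x)=L(s)+\sum_{j\ge1}\sum_{n\ge j+3}d_n\,\chi\Big(\frac{s-s_j-2^{-n}}{\delta_n}\Big)\psi_n\Big(\frac{x}{\lambda_n}\Big).
\]
On $I_{j,n}$, $M$ lies between the values of $L$ at the two endpoints, so $0\le M\le1$. Each bump with index $n$, and each rise of $L$ with index $n$, has $\alpha$-H\"older seminorm in $x$ and $\alpha/2$-H\"older seminorm in $s$ at most $2^{-(1-\alpha)n^2+O(n)}$. There are at most $2n$ of them, so $M$ has the stated regularity.

Apply Lemma \ref{realize} with $O=\{c<M(s,x)\}$. Condition (a) says that $u$ is at least the right-hand side of \eqref{runmax}, and (b) with $\ell=u_s$ gives the reverse inequality. Conversely, \eqref{runmax} implies (a) and (b). This proves (i) and (ii).

\emph{Step 2: the decisions.} Let $u$ be optimal from $(t,x,c)$, where $t<1$ and $c<1$. Fix $j$ with $s_j>t$ and $L(s_j)>c$, and write $t_k=s_j+2^{-k}$. For $k\ge j+3$, \eqref{runmax} gives $u_{t_k}=L(t_k)$ and $0\le u-L(t_k)\le d_k$ on $[t_k,t_{k-1}]$. Let
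\[
\zeta_k=\lfloor X_{t_k}/\lambda_k\rfloor\bmod2,\qquad
G_k=\big\{\operatorname{dist}(X_s/\lambda_k,\mathbb Z)\ge k^{-2}\text{ for all }s\in[t_k,t_k+\delta_k]\big\}.
\]
On $G_k$ we have $u=L(t_k)+d_k\zeta_k$ on $[t_k+\delta_k,t_{k-1}-\delta_k]$. Since $2^{-k}d_k=\lambda_{k-1}$,
\begin{equation}\label{push}
\Big|\int_{t_k}^{t_{k-1}}(u_s-L(t_k))\dd s-\lambda_{k-1}\zeta_k\Big|\le2d_k\delta_k\le\frac{\lambda_k}2\quad\text{on }G_k .
\end{equation}

Under an equivalent measure, $X$ is a Brownian motion started at $(t,x)$. Under that measure, \eqref{gauss} shows that $X_{t_k}/\lambda_k$ is within $2k^{-2}$ of $\mathbb Z$ with probability $O(k^{-2})$. By Kolmogorov's inequality, $X$ moves by more than $k^{-2}\lambda_k$ during $[t_k,t_k+\delta_k]$ with probability at most $k^{-4}$. By the Borel--Cantelli lemma, $G_k$ occurs for all large $k$, almost surely under either measure. Fix $n\ge j+3$ such that $G=\bigcap_{k\ge n}G_k$ has $\bp(G)\ge3/4$.

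\emph{Step 3: reversing the decisions.} Suppose $u$ is strong, so that $u$ and $X$ are nonanticipative functionals of $W$. For $p>n$, let $h_p(0)=0$ and $\dot h_p=d_p\one_{[t_p,t_{p-1}]}$. Then $h_p=\lambda_{p-1}$ after $t_{p-1}$, and $\|\dot h_p\|_{L^2}\to0$. A tilde will denote a functional evaluated at $W+h_p$. Almost sure statements remain valid for these functionals, and $\liminf_p\bp(G\cap\widetilde G)\ge1/2$.

Let $e_k=\widetilde X_{t_k}-X_{t_k}$. We claim that on $G\cap\widetilde G$,
\begin{equation}\label{flip}
\big||e_k|-\lambda_k\big|\le3\lambda_{k+1}\quad\text{and}\quad\tilde\zeta_k=1-\zeta_k,\qquad n\le k<p .
\end{equation}
On $G_k$ the first assertion implies the second, because $3\lambda_{k+1}/\lambda_k=3\cdot2^{-2k-4}<k^{-2}$. The two states agree up to $t_p$, so $\tilde\zeta_p=\zeta_p$. Then \eqref{push} gives $|e_{p-1}-\lambda_{p-1}|\le\lambda_p$, which is the claim for $k=p-1$. If \eqref{flip} holds for some $k>n$, then $|e_k|\le2\lambda_k$, and \eqref{push} gives
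\[
\big|e_{k-1}-\lambda_{k-1}(\tilde\zeta_k-\zeta_k)\big|\le|e_k|+\lambda_k\le3\lambda_k .
\]
This is the claim for $k-1$.

It follows that $\liminf_p\bp(\tilde\zeta_n\ne\zeta_n)\ge1/2$. This contradicts Lemma \ref{lusin} with $\Theta=W$ and $\Theta^p=W+h_p$.
\end{proof}

\subsection{No Optimal Feedback Control}

In this example the level of the control stores an integer. At each stage its leading digits are written into the state and removed, and fresh noise is added to the remainder. The remaining digits can never be recovered from the observations made so far.

\begin{proof}[Proof of Theorem \ref{nofeedback}]
\emph{Step 1: the data.} For $n\ge0$ and $z\in\R$, put
\[
t_n=2^{-n},\qquad q_n=2^n,\qquad E_n=\{0,\dots,4q_n-1\},\qquad \ell_n(z)=2^{-n-1}\Big(1+\frac z{4q_n}\Big).
\]
Note that $\ell_n(4q_n)=\ell_{n-1}(0)$. For $n\ge1$, we call $[t_n,t_{n-1}]$ stage $n$. Let $\chi_n\ge0$ be smooth, with integral $1$ and support in the interior of the first half of stage $n$. Let $e_n:[0,1]\to[0,3]$ be smooth with $e_n(\ell_n(z))=\lfloor z/q_n\rfloor$ for $z\in E_n$. The state equation is
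\[
\mathrm{d}X^1_s=\sum_n\nu_n\chi_n(s)\dd W_s,\qquad \mathrm{d}X^2_s=\sum_n\nu_n\chi_n(s)e_n(u_s)\dd s .
\]
We choose $\nu_n>0$ decreasing so fast that the coefficients are in $C_b^\infty$, that $\nu_{n+1}\le\nu_n/5$, and that $v_n=\nu_n\|\chi_n\|_{L^2}$ decreases. The state is constant during the second half of each stage.

Let $\mu_n=v_n/q_n$, and let $\vartheta:\R\to(0,1/4)$ be continuous and strictly increasing. For $x\in\R^2$ and $z\in E_n$, define
\begin{gather*}
\zeta_n(x)=\lfloor x_1/\mu_n\rfloor\bmod q_n,\qquad Q_n(x)=\lfloor x_2/\nu_n+\vartheta(x_1)\rfloor,\\
\Phi_n(x,z)=\min\{(z-q_nQ_n(x))^+,\,q_n-1\}+\zeta_n(x)\in E_{n-1}.
\end{gather*}
Let $R_n$ be the open set of $x$ at which neither argument of a floor function is an integer. Put $a_{n,0}=-1$ and, for $i\in E_{n-1}\setminus\{0\}$,
\[
a_{n,i}(x)=\ell_n\big(\#\{z\in E_n:\Phi_n(x,z)<i\}-\vartheta(x_1)\big).
\]
These thresholds are continuous on $R_n$. Since $\Phi_n$ is non-decreasing in $z$,
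\begin{equation}\label{threshold}
a_{n,i}(x)<\ell_n(z)\iff\Phi_n(x,z)\ge i,\qquad z\in E_n .
\end{equation}
Choose open intervals $J_{n,i}$, $i\in E_{n-1}$, with disjoint closures in the interior of the second half of stage $n$. Order them so that larger values of $i$ come first. Let $f$ be given by Lemma \ref{realize} for the open set
\[
O=\bigcup_{n,i}\{(s,x,c):s\in J_{n,i},\ x\in R_n,\ a_{n,i}(x)<c<\ell_{n-1}(i)\}.
\]

\emph{Step 2: the optimal controls.} By Proposition \ref{weak}, optimal weak controls from $(0,0,0)$ exist. Let $u$ be one of them. By Lemma \ref{realize}(b), $u$ is constant between the windows $\overline J_{n,i}$, and $u_{t_n}\le\max\ell_n(E_n)<\ell_{n-1}(0)$.

Let $x^{(n)}=X_{t_{n-1}}$ be the state during the second half of stage $n$. Given $\F_{t_n}$, its second coordinate is known and its first coordinate is Gaussian with standard deviation $v_n$. Since $\vartheta$ is injective, almost surely $x^{(n)}\in R_n$ and $u_{t_n}\ne a_{n,i}(x^{(n)})$ for all $i$.

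During $\overline J_{n,i}$, condition (b) allows the control to pass only levels in $[a_{n,i}(x^{(n)}),\ell_{n-1}(i)]$. So it stays at $u_{t_n}$ as long as the thresholds exceed this level. In the first window whose threshold is below $u_{t_n}$, conditions (a) and (b) force it to move to $\ell_{n-1}(i)$. Such a window exists because $a_{n,0}=-1$. The later windows of the stage concern lower levels and have no effect. Therefore
\[
u_{t_{n-1}}=\ell_{n-1}(z_{n-1}),\qquad z_{n-1}=\max\{i:a_{n,i}(x^{(n)})<u_{t_n}\}.
\]

This holds for every $n$, so \eqref{threshold} gives $z_{n-1}=\Phi_n(x^{(n)},z_n)$. Moreover $0\le X^2_{t_n}\le3\sum_{k>n}\nu_k\le\frac34\nu_n$, which implies $Q_n(x^{(n)})=\lfloor z_n/q_n\rfloor$. Writing $\zeta_n=\zeta_n(x^{(n)})$, we conclude that
\begin{equation}\label{register}
z_{n-1}=(z_n\bmod q_n)+\zeta_n,\qquad \mathrm{d}X^2_s=\nu_n\chi_n(s)\lfloor z_n/q_n\rfloor\dd s\ \text{ on stage }n .
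\end{equation}

\emph{Step 3: an invisible change.} For $p\ge4$, let $h_p(0)=0$ and
\[
\dot h_p=\mu_p\big(v_p^{-2}\nu_p\chi_p-v_{p-1}^{-2}\nu_{p-1}\chi_{p-1}\big),\qquad\text{so that}\quad\|\dot h_p\|_{L^2}^2\le2/q_p^2 .
\]
Replacing $W$ by $\widetilde W=W+h_p$ raises $X^1_{t_{p-1}}$ by $\mu_p$ and leaves $X^1_{t_k}$ unchanged for $k\le p-2$. So it replaces $\zeta_p$ by $(\zeta_p+1)\bmod q_p$ and changes no other $\zeta_k$.

Keep the history up to $t_p$, and run \eqref{register} from $z_p$ with the new noise. This defines $\tilde z_k$ and $\widetilde X^2$. The increments of $W$ after $t_p$ are independent of $\F_{t_p}$. Hence the law of $(\widetilde W,\widetilde X^2,\tilde z_2)$ converges in total variation to the law of $(W,X^2,z_2)$ as $p\to\infty$.

Let $A_p$ be the event that $\zeta_p\ne q_p-1$ and $z_k\not\equiv-1\pmod{q_k}$ for all $3\le k<p$. By \eqref{gauss}, each value of $\zeta_k$ has conditional probability at most $2/q_k$ given $\F_{t_k}$. Given $z_{k+1}$, exactly two values of $\zeta_{k+1}$ lead to $z_k\equiv-1\pmod{q_k}$. Thus
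\[
\bp(A_p)\ge1-\sum_{k=3}^p\frac2{q_k}\ge\frac12 .
\]
On $A_p$, backward induction in \eqref{register} gives $\tilde z_k=z_k+1$ for $2\le k<p$, and $\lfloor\tilde z_k/q_k\rfloor=\lfloor z_k/q_k\rfloor$ for $k\ge3$. So $\tilde z_2\ne z_2$, while $\widetilde X^2=X^2$ on $[0,t_2]$.

By Lemma \ref{lusin}, $z_2$ is not a function of the path of $(W,X^2)$ on $[0,t_2]$. This path also determines $X^1$ on $[0,t_2]$. Since $u=\ell_2(z_2)$ on a deterministic interval to the left of $t_2$, the control is not adapted to the usual augmentation of the filtration of $(W,X)$.
\end{proof}

\end{document}
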